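\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tol}{\operatorname{tol}}
\newcommand{\conv}{\operatorname{conv}}

\title{\bfseries Hidden Errors Beyond Statistical Consistency:\\ A Sharp Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many errors a machine must allow for when it forecasts a true probability without the i.i.d.\ assumption. The setting is that of Kim and Kang's circularity theorem. The true probability takes its values in a given set, the machine forecasts one value $\alpha$, and an error is a stage at which the true probability has another value. We construct a process whose record has the same null sets as an i.i.d.\ sample from $\alpha$, but in which the number $W_n$ of errors in the first $n$ stages satisfies
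\[
\limsup_{n\to\infty}\frac{W_n}{\sqrt{2n\log\log n}}=\Bigl(1+\frac1{\sqrt2}\Bigr)\frac1\chi\quad\text{almost surely}.
\]
Here $\chi^2$ is the least chi-square divergence from $\alpha$ of a mixture of the other values. So no generally valid bound on $W_n$ can be of smaller size, even for a machine that is in fact never wrong. We also give an explicit bound, calculated from the record and valid under arbitrary dependence, that has exactly this size. Standard confidence sequences give $2$ in place of $1+1/\sqrt2$. If the outcomes are assumed independent, the optimal constant is $1$.
\end{abstract}

\section{Introduction}

Learning a true probability, according to \citet{KK}, requires two things of a machine. Its forecasts must converge to the truth, which is their Truth Condition, and it must be assured that they do, which is their Assurance Condition. Two of their theorems describe the position of a machine that lacks this assurance. By their Theorem~4, it tolerates the possibility of error infinitely many times. By their Theorem~5, an appeal to the i.i.d.\ assumption is circular. The proof of the latter considers a true probability with two possible values, $\alpha$ and $\beta$, and a machine whose forecast is fixed at $\alpha$. It argues that the machine cannot measure how often it is wrong unless it presupposes identical distribution, since no outcome shows which value produced it.

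We ask how far these conclusions can be strengthened. Granted only the set of possible values, \textit{how many} errors must the machine allow for? Infinitely many is a weak lower bound. On the other hand, the error is not wholly out of reach. If $X_t\in\{0,1\}$ is the outcome, then $(X_t-\alpha)/(\beta-\alpha)$ has conditional mean $1$ at a wrong stage and $0$ at a right one. This is the usual correction for label noise \citep[cf.][]{AL}, and it recovers the \textit{frequency} of error in the limit under any dependence. The answer therefore lies between a bounded and a linear number of errors. We find it, with its constant.

\paragraph{Contributions.} There are three results. Write $\varphi(n)=\sqrt{2n\log\log n}$ and $\kappa=1+1/\sqrt2$. The number $\chi$ is defined in Section~\ref{sec:def}; in the two-valued case it is $|\beta-\alpha|/\sqrt{\alpha(1-\alpha)}$.

1. \textit{A process that hides its errors} (Section~\ref{sec:hide})

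There is a process in which the number of errors reaches $(\kappa/\chi-o(1))\varphi(n)$ infinitely often, and which cannot be told from an error-free process even with the whole infinite record (Theorem~\ref{thm:hide}). The closest earlier model is the random coin tossing of \citet{HK} and \citet{LPP}, where a biased coin is used at hidden renewal times. In covert communication, \citet{BGT13} proved a square root law, and \citet{BGT16} showed that hiding in one of $T$ time slots gains a factor of order $\sqrt{\log T}$. We borrow the idea of hiding among many slots. In these works the hidden schedule does not react to the outcomes. Ours does, and no constant above $1$ is possible otherwise.

2. \textit{An optimal bound from the record} (Section~\ref{sec:audit})

An explicit function of the record bounds the number of errors under arbitrary dependence, and its size on an error-free record matches the example (Theorem~\ref{thm:audit}). The established tool for such bounds is a confidence sequence for a sum of conditional means \citep{DR,HRMS}, which \citet{CR} apply to the comparison of forecasters. Its radius cannot be improved beyond the law of the iterated logarithm; see \citet{Bal} for a recent treatment of that boundary. But the resulting bound on the errors has constant $2$, one unit from the observed sum and one from the radius. We lower $2$ to $\kappa$, and we raise the lower bound from the classical $1$ to $\kappa$. We know of no earlier result that gives either improvement.

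3. \textit{The exact worth of independence} (Section~\ref{sec:ind})

If the outcomes are independent but not necessarily identically distributed, the optimal constant is $1$ (Theorem~\ref{thm:ind}). The lower half of this statement is a calculation familiar from sparse mixture detection \citep{Ing,DJ}. The upper half shows that dependence is responsible for the whole factor $\kappa$.

\section{Assurance as a Bound on the Number of Errors}
\label{sec:def}

We need three notions: the process that generates the data, the bound that the machine reports, and the distance between the forecast and its alternatives.

Fix a finite set $\mathcal X$ of outcomes and a finite or countable set $V$ of at least two probability vectors on $\mathcal X$. The forecast is a fixed $\alpha\in V$ whose entries are all positive. We write $\mu$ for the law of an infinite i.i.d.\ sample from $\alpha$. Logarithms are natural.

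\begin{definition}[World and Error]
A \textbf{world} is a probability space with a filtration $(\B_t)_{t\ge0}$ and adapted outcomes $X_1,X_2,\ldots$ in $\mathcal X$, such that the true probability $P_t=\PP(X_t\in\cdot\mid\B_{t-1})$ always lies in $V$. The sequence of outcomes is the \textbf{record}. The number of \textbf{errors} up to stage $n$ is
\[
W_n=\#\{t\le n:P_t\ne\alpha\}.
\]
A world is \textbf{transparent} if $\B_t=\sigma(X_1,\ldots,X_t)$ for all $t$. It is \textbf{independent} if every $P_t$ is nonrandom. It is \textbf{masked} if the law of its record has the same null sets as $\mu$.
\end{definition}

The filtration $\B_t$ is what \citet{KK} call the ontological filtration, and it may contain unrecorded facts. In a transparent world it coincides with their data filtration.

\begin{definition}[Audit and Tolerance]
An \textbf{audit} is a sequence of real functions $U_n=U_n(X_1,\ldots,X_n)$. It is \textbf{sound} in a world if, almost surely, $W_n\le U_n$ for all but finitely many $n$. Its \textbf{tolerance} on a record is
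\[
\tol(U)=\limsup_{n\to\infty}U_n/\varphi(n).
\]
\end{definition}

In words: the machine reports ``I have been wrong at most $U_n$ times''. Like the Assurance Condition, soundness demands probability exactly $1$ and forgives an initial period. We require soundness in every world of a class, and we evaluate the tolerance under $\mu$, where the machine is never wrong. So the tolerance measures the errors that the machine has not made and still cannot rule out. It is a frequentist counterpart of the toleration of error in \citet{KK}, which is defined by subjective probability.

\begin{definition}[Separation]
Put $\|u\|^2=\sum_x u(x)^2/\alpha(x)$. The \textbf{separation} of the forecast is
\[
\chi=\inf\bigl\{\|q-\alpha\|:q\in\conv(V\setminus\{\alpha\})\bigr\}.
\]
\end{definition}

When $\chi=0$ we read $1/\chi$ as $\infty$. When $\chi>0$, let $q^*$ be the point nearest to $\alpha$ in the closure of this convex hull, and define the \textit{score} $\xi(x)=(q^*(x)/\alpha(x)-1)/\chi$. Then
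\begin{equation}\label{eq:score}
\EE_\alpha\xi=0,\qquad \EE_\alpha\xi^2=1,\qquad \EE_v\xi\ge\chi\quad\text{for }v\in V\setminus\{\alpha\}.
\end{equation}
The inequality holds because $\EE_v\xi=\langle v-\alpha,q^*-\alpha\rangle/\chi$ in the inner product of $\|\cdot\|$, and the nearest point satisfies $\langle v-q^*,q^*-\alpha\rangle\ge0$. The total score $S_n=\sum_{t\le n}\xi(X_t)$ therefore decomposes as
\begin{equation}\label{eq:doob}
S_n=A_n+M_n,\qquad A_n=\sum_{t\le n}\EE[\xi(X_t)\mid\B_{t-1}]\ \ge\ \chi W_n,
\end{equation}
where $M_n$ is a martingale with bounded increments. The machine sees $S_n$, but neither of its two parts.

\section{The Law of Hidden Errors}

This section gives the example first and then the audit that matches it. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The example: errors that no record reveals}
\label{sec:hide}

\begin{theorem}[Hidden Errors]\label{thm:hide}
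For every $\epsilon>0$ there is a masked world, the law of whose record is within $\epsilon$ of $\mu$ in total variation, in which
\[
\limsup_{n\to\infty}\frac{W_n}{\varphi(n)}\ge\frac\kappa\chi\quad\text{almost surely}.
\]
\end{theorem}

The theorem bears on every consistent machine, whether or not its forecast is constant. Suppose that $\chi>0$ and that forecasts $\Pi_t$, calculated from the record, converge to $\alpha$ almost surely under $\mu$. Then they also converge to $\alpha$ in the masked world. So $\|\Pi_t-P_t\|\ge\chi/2$ at all but finitely many of the stages counted by $W_n$, and the Truth Condition fails there. Yet the record almost surely passes any given test that an i.i.d.\ record passes almost surely.

The construction divides time into blocks of geometrically growing length. In block $k$, with probability slightly below $k^{-1/2}$, Nature starts to insert errors. She inserts them at a rate that would normally expose her, but she watches the outcomes and stops as soon as the evidence against her crosses a line. Nearly every attempt is abandoned. Infinitely often, however, chance cancels enough of the evidence for her to finish the block.

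\subsection{The audit: why exactly $1+1/\sqrt2$}
\label{sec:audit}

\begin{theorem}[Optimal Tolerance]\label{thm:audit}
\leavevmode
\begin{enumerate}
\item[(1)] Every audit that is sound in all transparent worlds has $\tol(U)\ge\kappa/\chi$, $\mu$-almost surely.
\item[(2)] If $\chi>0$, the audit \eqref{eq:audit} below is sound in all worlds and has $\tol(U)=\kappa/\chi$, $\mu$-almost surely. Moreover, $\PP(W_n>U_n\text{ for some }n\ge n_0)\to0$ as $n_0\to\infty$, uniformly over all worlds.
\item[(3)] In every masked world, $\limsup_n W_n/\varphi(n)\le\kappa/\chi$ almost surely. So equality holds in Theorem~\ref{thm:hide}.
\end{enumerate}
\end{theorem}

To state the audit, let $m_k=\exp(k/\log k)$ for $k\ge8$. The \textit{scale} of a stage $n>m_8$ is the $k$ with $m_{k-1}<n\le m_k$. A real time index stands for its integer part. Put
\[
R_n=\max_{0\le t\le n}(S_n-S_t),\qquad
T_k=\sum_{j=8}^{k-1}\frac{S_{m_j}}{\sqrt{m_j}},\qquad
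H_k=1+\frac{|T_k|+\sqrt k\log^2k}{\chi}.
\]
For $n\le m_8$ let $U_n=n$. For $n$ of scale $k$ let
\begin{equation}\label{eq:audit}
U_n=\sqrt{m_k}+1+\frac{1+1/k}{\chi}\Bigl(R_n+\sqrt{2m_k\log(H_k\log^2k)}\Bigr).
\end{equation}
A machine can compute $U_n$ from the record whenever $\chi$ and the values of $\xi$ are computable reals.

Informally, the constant arises as follows. By \eqref{eq:doob}, errors must either appear as a rise of $S$ or be cancelled by a fall of $M$. Among $N$ scales, the largest fluctuation is about $\sqrt{2\log N}$ standard deviations. The rise of an error-free record has $k$ scales in which to occur, and this contributes $\varphi(n)$. The standard bound gives the fall $k$ chances as well. But a fall conceals something only at a scale in which errors are already being made. Since all errors push the score in the same direction, many more than $\sqrt k$ such scales would show in $T_k$. So the fall has only about $\sqrt k$ chances, and it contributes $\varphi(n)/\sqrt2$. The quantity $H_k$ is the machine's bound on the number of chances.

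\section{Beyond Identical Distribution: The Worth of Independence}
\label{sec:ind}

The i.i.d.\ assumption has two parts, and we can now say what each supplies. Suppose $\chi>0$. Under the full assumption, $P_t$ is one fixed element of $V$. The audit that reports $n$ when $S_n>\chi n/2$, and $0$ otherwise, is then sound by the law of large numbers. Under $\mu$ it eventually reports $0$. The next theorem treats independence alone.

\begin{theorem}[Optimal Tolerance under Independence]\label{thm:ind}
Every audit that is sound in all independent worlds has $\tol(U)\ge1/\chi$, $\mu$-almost surely. If $\chi>0$, one such audit has $\tol(U)=1/\chi$, $\mu$-almost surely.
\end{theorem}

As a case study, let the true probability of rain be $0.3$, $0.5$ or $0.9$ on each day, the values mentioned in the conclusion of \citet{KK}. The optimal tolerances, to two decimals, are as follows.

\begin{center}
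\begin{tabular}{lccc}
\toprule
Assumption & In general & Forecast $0.3$ & Forecast $0.9$\\
\midrule
i.i.d. & $0$ & $0$ & $0$\\
independence only & $1/\chi$ & $2.29$ & $0.75$\\
neither & $\kappa/\chi$ & $3.91$ & $1.28$\\
\bottomrule
\end{tabular}
\end{center}

The forecast $0.5$ has $\chi=0$. If Nature chooses $0.3$ with probability $2/3$ and $0.9$ otherwise, afresh each day, the record is exactly that of a fair coin and the machine is wrong every day. For this forecast the error frequency really is beyond the reach of the record. For the other two it has a sound bound that tends to zero under $\mu$.

\section{Conclusion}

We have replaced the statement that a machine must tolerate infinitely many errors by an exact count. Without an assumption on the dependence, a machine that is always right must still allow for $(\kappa/\chi-o(1))\varphi(n)$ errors infinitely often, and it need allow for no more. In the two-valued setting, the argument that the error cannot be measured thus holds up to this size and fails beyond it.

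The results have two limits. They are asymptotic, and we do not claim that \eqref{eq:audit} improves on existing bounds at practical sample sizes. They also take the set $V$ as given, as the circularity argument does. So a sound audit is a probability-one guarantee relative to $V$, and it is not a derivation from the record alone.

\appendix
\section{Technical Proofs}
\label{app:proofs}

Besides elementary inequalities and the Borel--Cantelli lemmas, we use four classical results.
\begin{itemize}
\item \citet{Vil}. If $Z$ is a positive supermartingale and $c>0$, then $\PP(\sup_{n\ge t}Z_n\ge cZ_t\mid\B_t)\le1/c$.
\item \citet{Az}, in maximal form. If a martingale $Y$ has $Y_0=0$ and $|Y_t-Y_{t-1}|\le c_t$, then $\PP(\max_{t\le n}Y_t\ge u)\le\exp\bigl(-u^2/(2\sum_{t\le n}c_t^2)\bigr)$ for $u\ge0$.
\item \citet{Kak}. Let $\nu_k$ have a positive density $f_k$ with respect to $\mu_k$, and let $\Delta=\sum_k\EE_{\mu_k}(\sqrt{f_k}-1)^2$ be finite. Then $\prod\nu_k$ and $\prod\mu_k$ have the same null sets. By subadditivity of the squared Hellinger distance, their total variation distance is at most $\sqrt\Delta$.
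\item \citet{Str}. For a random walk $S$ with mean $0$ and variance $1$, the interpolated paths $u\mapsto S_{un}/\varphi(n)$ are almost surely relatively compact in $C[0,1]$. Their limit points are the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1(f')^2\le1$.
\end{itemize}
Every such $f$ has $f(1)-f(u)\le1$. Hence, when $\chi>0$,
\begin{equation}\label{eq:lil}
\limsup_n S_n/\varphi(n)\le\limsup_n R_n/\varphi(n)\le1\qquad\mu\text{-almost surely}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:hide}}

\paragraph{Step 1. The blocks.}
Fix a finite mixture $q\ne\alpha$ of elements of $V\setminus\{\alpha\}$. Put $d=\|q-\alpha\|$ and $\zeta=(q/\alpha-1)/d$, so that $\EE_\alpha\zeta=0$ and $\EE_\alpha\zeta^2=1$. For $0\le h<d$,
\[
\alpha_h:=\alpha\,(1+h\zeta)=(1-h/d)\,\alpha+(h/d)\,q
\]
is a probability vector with positive entries. For fixed $u>0$ and $s\in[0,1]$, Taylor expansion as $h\to0$ gives
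\begin{align}
\EE_\alpha(1+h\zeta)^u&=\exp\bigl(\tfrac12u(u-1)h^2+O(h^3)\bigr),\label{eq:mom}\\
\EE_{\alpha_{sh}}\log(1+uh\zeta)&=\bigl(us-\tfrac12u^2\bigr)h^2+O(h^3).\label{eq:log}
\end{align}

Fix $r>0$, $b\in(1/2,1]$ and an integer $\Gamma\ge2$. Block $k$ consists of the stages in $(\Gamma^{k-1},\Gamma^k]$. Suppressing $k$, write $\ell$ for its length and put $h=r\sqrt{2\log k/\ell}$. We use only blocks with $k\ge2$ so large that $h<d$. As $k\to\infty$,
\[
h^2\ell=2r^2\log k,\qquad h^3\ell\to0.
\]
Let $L_i$ be the product of $1+h\zeta(X_t)$ over the first $i$ stages of the block. Let $\sigma\le\ell$ be a stopping time of the block's own outcomes, to be chosen below.

The block has the following hidden variables, all independent. A bit $\theta_k$ equals $1$ with probability $k^{-b}$. For each stage $t$, a vector $v_t\in V$ equals $\alpha$ with probability $1-h/d$, and is otherwise drawn from $V\setminus\{\alpha\}$ with the weights that define $q$. Thus $\EE v_t=\alpha_h$. If $t$ is the $i$-th stage of the block, the outcome $X_t$ is drawn from
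\[
P_t=\begin{cases}v_t&\text{if }\theta_k=1\text{ and }i\le\sigma,\\ \alpha&\text{otherwise.}\end{cases}
\]
This is a function of the hidden variables and the earlier outcomes of the block. Averaging over the hidden variables shows that the block's record has density
\[
f_k=1+k^{-b}(L_\sigma-1)>0
\]
with respect to $\alpha^{\otimes\ell}$. Given $\theta_k=1$, its density is $L_\sigma$.

Call the block \textit{completed} if $\theta_k=1$ and $\sigma=\ell$, and put $\delta_k=\EE_\mu(\sqrt{f_k}-1)^2$. We will show that, for every $r<\kappa$, we can choose $b$ and $\sigma$ so that
\begin{equation}\label{eq:two}
\sum_k\delta_k<\infty\qquad\text{and}\qquad\sum_k\PP(\text{block $k$ is completed})=\infty.
\end{equation}

\paragraph{Step 2. The record barely changes.}
Put $s=2-\sqrt2$ and $y=(\log k)^{2/3}$. Let $\sigma$ be the first $i\le\ell$ such that
\begin{equation}\label{eq:line}
\log L_i>(s-\tfrac12)h^2i+y,
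\end{equation}
and let $\sigma=\ell$ if there is none. Since $(1-s)\kappa=1/\sqrt2$ and $r<\kappa$, we can choose $b$ with
\begin{equation}\label{eq:b}
\tfrac12<b<1-(1-s)^2r^2.
\end{equation}
Under $\mu$, $L$ is a martingale whose increment $L_{i+1}-L_i$ has conditional variance $h^2L_i^2$. Therefore
\[
\EE_\mu(L_\sigma-1)^2=h^2\sum_{i=0}^{\ell-1}\EE_\mu[L_i^2;\ \sigma>i].
\]
On $\{\sigma>i\}$ the inequality \eqref{eq:line} fails. Write $L_i^2=L_i^sL_i^{2-s}$, bound the second factor by this fact, and apply \eqref{eq:mom} to the first. Uniformly in $i<\ell$,
\[
\EE_\mu[L_i^2;\ \sigma>i]\le\exp\Bigl(\bigl[\tfrac12s(s-1)+(2-s)(s-\tfrac12)\bigr]h^2i+2y+o(1)\Bigr).
\]
The square bracket equals $1-(2-s)^2/2$, which is $0$. Hence
\[
\delta_k\le\EE_\mu(f_k-1)^2\le k^{-2b}\cdot2r^2\log k\cdot e^{2y+o(1)}=k^{-2b+o(1)}.
\]
This is summable because $b>1/2$.

\paragraph{Step 3. Enough blocks are completed.}
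Let $F$ be the set of block records for which \eqref{eq:line} holds at no $i\le\ell$. On $F$ we have $\sigma=\ell$, so the block is completed with probability at least
\[
k^{-b}\,\EE_\mu[L_\ell;F]=k^{-b}\,\alpha_h^{\otimes\ell}(F).
\]
We estimate this by changing the measure to $\alpha_{sh}^{\otimes\ell}$. Under that measure the increments of $\log L_i$ are i.i.d., with variance $O(h^2)$ and, by \eqref{eq:log}, mean $(s-\frac12)h^2+O(h^3)$. Kolmogorov's maximal inequality shows that $F$ fails with probability $O(h^2\ell/y^2)=o(1)$.

Under the same measure, $\Lambda=\log(d\alpha_h^{\otimes\ell}/d\alpha_{sh}^{\otimes\ell})$ has variance $O(\log k)$. By \eqref{eq:log} with $u=1$ and $u=s$, its mean is
\[
\bigl(s-\tfrac12-\tfrac12s^2\bigr)h^2\ell+o(1)=-(1-s)^2r^2\log k+o(1).
\]
By Chebyshev's inequality, for large $k$ the event $F\cap\{\Lambda\ge-(1-s)^2r^2\log k-y\}$ has $\alpha_{sh}^{\otimes\ell}$-probability at least $1/2$. Integrating $e^\Lambda$ over this event gives
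\[
\alpha_h^{\otimes\ell}(F)\ge\tfrac12e^{-y}k^{-(1-s)^2r^2}.
\]
So the block is completed with probability at least $k^{-b-(1-s)^2r^2-o(1)}$. By \eqref{eq:b} the sum diverges, and \eqref{eq:two} is proved.

\paragraph{Step 4. Assembling the world.}
The number of stages of block $k$ with $v_t\ne\alpha$ is binomial, with mean
\[
h\ell/d\sim(r/d)\sqrt{1-1/\Gamma}\ \varphi(\Gamma^k).
\]
The means grow geometrically. By Chebyshev's inequality and the first Borel--Cantelli lemma, these numbers are almost surely asymptotic to their means. In a completed block every such stage is an error. The blocks are independent, so by \eqref{eq:two} infinitely many are completed almost surely. Thus, for any $c<(r/d)\sqrt{1-1/\Gamma}$, almost surely infinitely many blocks $k$ contain at least $c\,\varphi(\Gamma^k)$ errors.

We can take $d$ arbitrarily close to $\chi$; a mixture that equals $\alpha$ can be perturbed slightly toward an element of $V\setminus\{\alpha\}$. So every $c<\kappa/\chi$ is obtained from some $q$, $r$ and $\Gamma$.

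Take $c_j\uparrow\kappa/\chi$, with $c_j<\kappa/\chi$ for $j=1,2,\ldots$, and choose parameters for each $c_j$. From the $j$-th construction keep one finite run of consecutive blocks. Start it after the previous run has ended, and so late that its $\delta_k$ sum to at most $\epsilon^22^{-j}$. Make it so long that, with probability at least $1-2^{-j}$, one of its blocks contains at least $c_j\varphi(n)$ errors, where $n$ is the last stage of that block. Outside the runs put $P_t=\alpha$.

Let $\Theta$ collect all hidden variables, independent across blocks, and put $\B_t=\sigma(\Theta,X_1,\ldots,X_t)$. This is a world with true probabilities $P_t$. By Kakutani's theorem it is masked, and the law of its record is within $\epsilon$ of $\mu$. By the first Borel--Cantelli lemma, $\limsup_nW_n/\varphi(n)\ge\kappa/\chi$ almost surely. \qed

\subsection*{Proof of Theorem~\ref{thm:audit}}

\paragraph{Step 1. The lower bound.}
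Take the world just constructed. For each fixed value of $\Theta$, the vector $P_t$ is a function of the earlier outcomes. So the conditional law given $\Theta$ is a transparent world with the same $W_n$. If $U$ is sound in all transparent worlds, integration over $\Theta$ shows that it is sound in the constructed world. There $\tol(U)\ge\kappa/\chi$ almost surely. This event depends only on the record, and the world is masked, so the event has $\mu$-probability $1$. This proves (1).

For (2), assume $\chi>0$ and fix any world. Put $C=\max|\xi|$, so the increments of $M$ are bounded by $2C$. The derivative of $x/\log x$ tends to $0$ and is at least $1/(2\log x)$ for $x\ge8$. Hence
\begin{equation}\label{eq:grid}
\frac{m_i}{m_j}\le e^{-(j-i)/(2\log k)}\ \ (8\le i\le j\le k),\qquad
\varphi(n)\sim\sqrt{2m_k\log k}\ \ (n\text{ of scale }k).
\end{equation}

\paragraph{Step 2. Counting the active scales.}
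Let $\tau_k$ be the first $t$ with $W_t\ge\sqrt{m_k}$. These are stopping times, nondecreasing in $k$. Call $k$ \textit{active} if $\tau_k\le m_k$, and let $N_k$ be the number of active $j$ with $8\le j\le k$. By \eqref{eq:doob},
\[
T_k\ge\chi N_{k-1}+Y_k,\qquad\text{where }Y_k=\sum_{j=8}^{k-1}\frac{M_{m_j}}{\sqrt{m_j}}.
\]
We have $Y_k=\sum_tc_t(M_t-M_{t-1})$, where $c_t$ is the sum of $m_j^{-1/2}$ over those $j$ in the same range with $m_j\ge t$. By \eqref{eq:grid},
\[
\sum_tc_t^2\le\sum_{i,j}\frac{\min(m_i,m_j)}{\sqrt{m_im_j}}\le\frac{2k}{1-e^{-1/(4\log k)}}\le16k\log k.
\]
Azuma's inequality gives
\begin{equation}\label{eq:bad1}
\PP\bigl(|Y_k|>\sqrt k\log^2k\bigr)\le2\exp\Bigl(-\frac{\log^3k}{128C^2}\Bigr),
\end{equation}
which is summable. Outside this event, $N_k\le1+N_{k-1}\le H_k$.

\paragraph{Step 3. The noise at an active scale.}
For $|u|\le1$ we have $e^u\le1+u+(1+|u|)u^2/2$. Let $0<\lambda\le1/C$. By \eqref{eq:score},
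\begin{equation}\label{eq:mgf}
\EE_\alpha e^{\pm\lambda\xi}\le e^{(1+\lambda C)\lambda^2/2},\qquad
\EE_ve^{-\lambda\xi}\le e^{-\lambda(\chi-\lambda C^2)}\quad(v\in V\setminus\{\alpha\}).
\end{equation}
So the following is a positive supermartingale:
\[
Z_n=\exp\bigl(-\lambda S_n+\lambda(\chi-\lambda C^2)W_n-(1+\lambda C)\lambda^2n/2\bigr).
\]
For $t\le m_k$ and $1\le N\le k$, consider the event $\{\tau_k=t,\ N_k=N\}$. It belongs to $\B_t$, because $\tau_k=t$ implies that every $\tau_j$ with $j\le k$ has occurred by time $t$. On this event choose
\[
z=\log(N\log^2k),\qquad\lambda=\sqrt{2z/m_k}.
\]
Uniformly in $N\le k$ we have $\lambda=o(1/k)$. So there is $k_0\ge9$, depending only on $C$ and $\chi$, such that for $k\ge k_0$,
\[
\lambda\le1/C,\qquad\chi-\lambda C^2>0,\qquad\frac{1+\lambda C}{\chi-\lambda C^2}\le\frac{1+1/k}{\chi}.
\]
By Ville's inequality, outside an event of conditional probability at most $e^{-z}$ we have $Z_n<e^zZ_t$ for all $n\ge t$. For $t\le n\le m_k$ this gives
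\begin{align*}
(\chi-\lambda C^2)(W_n-W_t)&\le S_n-S_t+(1+\lambda C)\lambda m_k/2+z/\lambda\\
&\le R_n+(1+\lambda C)\sqrt{2m_kz}.
\end{align*}
Let $G_k$ be the union of these exceptional events over $t$ and $N$. Then
\[
\PP(G_k)\le\EE\Bigl[\frac{1}{N_k\log^2k};\ k\text{ is active}\Bigr].
\]
Along the active scales, $N_k$ takes each positive value at most once, and $N_k\le k$. Hence, for $K\ge k_0$,
\begin{equation}\label{eq:bad2}
\sum_{k\ge K}\PP(G_k)\le\sum_{N\ge1}\frac1{N\log^2\max(K,N)}=O\Bigl(\frac1{\log K}\Bigr).
\end{equation}

\paragraph{Step 4. Soundness.}
Let $n$ have scale $k\ge k_0$, and suppose that neither $G_k$ nor the event in \eqref{eq:bad1} occurs. If $n<\tau_k$, then $W_n<\sqrt{m_k}\le U_n$. Otherwise $k$ is active and $W_{\tau_k}\le\sqrt{m_k}+1$. Step~3, together with $N_k\le H_k$, then gives $W_n\le U_n$.

By \eqref{eq:bad1} and \eqref{eq:bad2}, the probability of a failure at some scale $k\ge K$ tends to $0$ as $K\to\infty$. The bounds do not depend on the world. This proves the uniform statement, and soundness follows.

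\paragraph{Step 5. Tolerance.}
In the world with $P_t=\alpha$ for all $t$, we have $T_k=Y_k$. By \eqref{eq:bad1}, almost surely $|T_k|\le\sqrt k\log^2k$ for all large $k$. So
\[
\log(H_k\log^2k)=\bigl(\tfrac12+o(1)\bigr)\log k.
\]
Substituting in \eqref{eq:audit} and using \eqref{eq:lil} and \eqref{eq:grid} gives $\tol(U)\le(1+1/\sqrt2)/\chi$. Equality follows from (1), and (2) is proved.

Part (3) is trivial if $\chi=0$. Otherwise, in a masked world $\tol(U)=\kappa/\chi$ almost surely, and $W_n\le U_n$ for all large $n$. \qed

\subsection*{Proof of Theorem~\ref{thm:ind}}

\paragraph{Step 1. The lower bound.}
Use the blocks from the proof of Theorem~\ref{thm:hide} with $r<1$, $b=1$ and $\sigma=\ell$. Block $k$ is completed with probability $1/k$. Choose $u\in(1,2]$ with $ur^2<1$. For $f\ge0$,
\[
(\sqrt f-1)^2\le\min\{|f-1|,(f-1)^2\}\le|f-1|^u.
\]
So \eqref{eq:mom} gives
\[
\delta_k\le k^{-u}\bigl(1+\EE_\mu L_\ell^u\bigr)=O\bigl(k^{-u+u(u-1)r^2}\bigr)=O\bigl(k^{-1-(u-1)(1-ur^2)}\bigr).
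\]
Thus \eqref{eq:two} holds for every $r<1$. Step~4 of that proof, with $1$ in place of $\kappa$, yields a masked world with $\limsup_nW_n/\varphi(n)\ge1/\chi$ almost surely. Now $P_t$ depends on $\Theta$ alone, so fixing $\Theta$ gives an independent world. The lower bound follows as in Step~1 of the proof of Theorem~\ref{thm:audit}.

\paragraph{Step 2. The audit and its tolerance.}
Assume $\chi>0$. Put $g_k=(\log k)^{1/4}$ and $a_k=\sqrt{2\log k}+g_k$. Say that scale $k$ raises an \textit{alarm} if $S_{m_k}\ge a_k\sqrt{m_k}$. Let $J_k$ count the alarms at the scales $8\le j<k$. For $n$ of scale $k$ put
\[
U'_n=\frac1\chi\max\Bigl\{(a_k+g_k)\sqrt{m_k},\ \ S_n+4C\sqrt{m_k\log(4J_k+1)}\Bigr\},
\]
and put $U'_n=n$ for $n\le m_8$. Apply Markov's inequality and \eqref{eq:mgf} with $\lambda=a_k/\sqrt{m_k}$. For large $k$, an alarm has $\mu$-probability at most
\[
\exp\bigl(-a_k^2/2+o(1)\bigr)\le k^{-1}\exp\bigl(-(\log k)^{3/4}\bigr).
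\]
This is summable, so $J_k$ is bounded $\mu$-almost surely. By \eqref{eq:lil} and \eqref{eq:grid}, $\tol(U')\le1/\chi$.

\paragraph{Step 3. Soundness.}
In an independent world $W_n$ is nonrandom. Call $k$ \textit{heavy} if $\chi W_{m_k}>(a_k+g_k)\sqrt{m_k}$. At a scale that is not heavy, the first term of the maximum gives $W_n\le U'_n$. So we may assume that there are infinitely many heavy scales $k_1<k_2<\cdots$. They are nonrandom, and $k_N\ge N$.

If a heavy scale $k$ raises no alarm, then $M_{m_k}<-g_k\sqrt{m_k}$. For $k=k_N$, Azuma's inequality bounds the probability of this by $\exp(-\sqrt{\log N}/(8C^2))$. So the expected number of the first $2^i$ heavy scales that raise no alarm is $O(2^i/i^2)$. By Markov's inequality and the first Borel--Cantelli lemma, almost surely at least half of them raise an alarm, for all large $i$. Taking $2^i<N\le2^{i+1}$, we get $J_{k_N}\ge N/4$ for all large $N$.

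Azuma's inequality also gives, for $k=k_N$,
\[
\PP\Bigl(\min_{n\le m_k}M_n<-4C\sqrt{m_k\log N}\Bigr)\le N^{-2}.
\]
Hence, almost surely, for all large $N$ and all $n$ of scale $k=k_N$,
\[
\chi W_n\le S_n-M_n\le S_n+4C\sqrt{m_k\log(4J_k+1)}\le\chi U'_n.
\]
So $U'$ is sound, and by Step~1 its tolerance is exactly $1/\chi$. \qed

\section{Further Remarks}

\begin{remark}[Confidence below $1$]
Accepting a failure probability $\gamma\in(0,1)$ does not improve the constant. Suppose that in every transparent world, with probability at least $1-\gamma$, we have $W_n\le U_n$ for all large $n$. Integration over $\Theta$ and the total variation bound of Theorem~\ref{thm:hide} give $\mu(\tol(U)\ge\kappa/\chi)\ge1-\gamma-\epsilon$ for every $\epsilon>0$. Conversely, replace \eqref{eq:audit} by $U_n=n$ up to a sufficiently large $n_0(\gamma)$. By the uniformity in Theorem~\ref{thm:audit}, the result holds at all stages simultaneously with probability at least $1-\gamma$, and its tolerance is unchanged.
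\end{remark}

\begin{remark}[Forecasts that vary]
Let the outcomes be binary and the two possible probabilities be $\alpha\ne1/2$ and $1-\alpha$. Consider any machine that chooses its forecast from these two on the basis of the earlier record. Flip $X_t$ whenever the forecast is $1-\alpha$. This is an invertible change of the record that preserves the filtrations, and it turns the machine's errors into the errors of the constant forecast $\alpha$. So Theorems~\ref{thm:hide} and~\ref{thm:audit} hold for every such machine, with $\mu$ replaced by the law under which it is always right.
\end{remark}

\begin{remark}[The origin of the method]
Applying Ville's inequality scale by scale is the method of \citet{DR}, called stitching by \citet{HRMS}. It is also classical that the iterated logarithm constant falls along a sparse deterministic sequence of times \citep{Web}. In Theorem~\ref{thm:audit} the relevant scales are random and unobserved. The added steps are to distribute the failure probability by the unobserved count $N_k$, and then to bound that count from the record.
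\end{remark}

\end{document}
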